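# Reusing Outputs in Noisy Function Networks: Near-Optimal Plans for Trees, Undecidability with Shared Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial evaluations of a function network produce intermediate outputs that can be stored and recombined. When nodes are noisy, recombination yields cheap but correlated observations of the objective. We ask how many outputs each node should produce, and which should be combined, to decide whether a design beats an incumbent. The answer depends on a restriction that earlier work treats as a convenience: that no two nodes share an input. Under this restriction, an explicit plan is asymptotically within 4.1% of the best adaptive policy. Without it, no algorithm, whatever its running time, approximates the optimal cost within any constant factor, or even within $\exp((\ln K)^{1/13})$ on three-layer networks with $K$ nodes. At a fixed budget, approximating the optimal regret within any constant factor is NP-hard. The proofs rest on a gap amplification theorem for experimental plans and on the undecidability result behind the refutation of the Aldous–Lyons conjecture.

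## 1. Introduction

Bayesian optimization of function networks treats an expensive objective as a directed acyclic graph of simpler functions (Astudillo & Frazier, 2021). Buathong et al. (2024) allow nodes to be evaluated one at a time, at different costs, on stored outputs of their parents. Outputs can be reused indefinitely. In their Appendix D.6, each output is also perturbed by noise before it moves downstream.

Consider their manufacturing example, in which processes $f_1$ and $f_2$ make two parts and $f_3$ assembles them. Even at a fixed design, batches of parts vary. With 64 batches of each part, one can test 4096 different assemblies. These tests are cheap, but two tests that use the same batch are correlated. How far should such reuse go?

Buathong et al. assume that nodes have no inputs in common, so that stored outputs can always be combined. They suggest handling other networks by grouping nodes beforehand. We show that this assumption separates an easy problem from an undecidable one. Our contributions are:

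1. We identify one constant $\Lambda$ that governs both the cost of Monte Carlo estimation with reuse and the optimal Bayesian regret (Proposition 1).
2. Without shared inputs, we compute $\Lambda$ within a factor $1.041$ and construct a plan achieving that factor, for arbitrary interactions among the noises (Theorem 1).
3. With shared inputs, we prove that no algorithm approximates $\Lambda$, or finds a plan, within any constant factor (Theorem 2). Thus grouping, and every computable alternative to it, can lose an unbounded factor.

## 2. Related Work

**Partial Evaluations.** Kusakawa et al. (2022) store intermediate outputs in cascades. Buathong et al. (2024) and Buathong & Frazier (2025) develop knowledge-gradient policies for more general networks. Li & Scarlett (2024) prove regret bounds for noise-free full evaluations. These works do not determine the value of recombining noisy outputs.

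**Sample Reuse.** Cost times variance is the standard measure of simulation efficiency (Glynn & Whitt, 1992). Reuse along a chain is classical splitting, for which Gupta & Juneja (2026) use a relaxed allocation and dyadic profiles. Recombining independent samples underlies incomplete U-statistics (Blom, 1976) and product-form estimators (Kuntz et al., 2022). Theorem 1 combines both kinds of reuse on any tree. Its rounding step and constant come from Roundy's (1986) lot-sizing rule.

**Hardness and Undecidability.** Exact $c$-optimal design over a given list of experiments is NP-hard (Černý & Hladík, 2012). Li (2021), Kühne & Yashfe (2022) and Yashfe (2025) prove undecidability results for entropy constraints. Our use of two-element blocks resembles Li's tiling construction. Those results concern feasibility or membership, whereas we obtain an unbounded multiplicative gap. A recent preprint (arXiv:2612.51166) proves uncomputability for a different quantity, Gaussian network capacity. Our source of undecidability is the work of Bowen et al. (2024; 2025). To our knowledge, no undecidability result was known for cost-optimal sampling plans.

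## 3. Problem Statement and Statistical Model

### 3.1 Problem Statement

The network is a directed acyclic graph on nodes $1,\dots,K$, and every node has a path to $K$. Let $\mathcal J(k)$ denote the parents of node $k$. We fix a candidate design $x$ and suppress it from the notation.

Evaluating node $k$ costs $c_k>0$. The evaluation takes one stored output from each parent, draws fresh independent noise $\xi_k$, and stores $y_k=f_k(y_{\mathcal J(k)},\xi_k)$. The inputs must form a *valid combination*, by which we mean that they trace back to a single evaluation of each ancestor. This ensures that $y_k$ has the same law as in a full evaluation. The network has *no shared inputs* if each node other than $K$ has exactly one child. In that case every combination is valid.

A *run* is an evaluation of node $K$. We number the evaluations of each node and record a run as $\omega=(\omega_1,\dots,\omega_K)$, listing the evaluations it uses. A *plan* consists of:

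- a finite set $\Omega\subset\mathbb N^K$ of runs in which $\omega_k=\omega'_k$ implies $\omega_j=\omega'_j$ for all $j\in\mathcal J(k)$;
- real weights $w(\omega)$ that sum to one and may be negative.

For a set $S$ of nodes, an *$S$-block* is a class of runs with the same $\omega_S$. Let $n_S$ be the number of $S$-blocks and $w_S$ the vector of their total weights. We write $n_k=n_{\{k\}}$.

### 3.2 Statistical Model

Let $\theta=\mathbb E[y_K]$. For any square-integrable network, the Hoeffding (1948) decomposition writes $y_K-\theta$ as a sum of terms indexed by nonempty sets $S$. The term for $S$ depends only on $\xi_S$ and has mean zero in each argument. If its variance is $v_S$, then the outcomes of two runs have covariance

$$\sum_S v_S\,\mathbf 1\{\omega_S=\omega'_S\}.\tag{1}$$

We assume $v_{\{K\}}>0$. The cost of a plan, the variance of its weighted average, and their best product are

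$$C=\sum_k c_kn_k,\qquad V=\sum_S v_S\|w_S\|_2^2,\qquad \Lambda=\inf_{\text{plans}}CV.$$

Since plans can be repeated, the cheapest plan with variance at most $\varepsilon^2$ costs $(1+o(1))\Lambda/\varepsilon^2$.

To compare against adaptive policies, we use the corresponding Gaussian model. Here $\theta\sim\mathcal N(0,1)$, and given $\theta$ the run outcomes are jointly Gaussian with mean $\theta$ and covariance (1). Intermediate outputs are observed but are independent of $\theta$ and of these outcomes.

This is a Gaussian process network in which each upstream node appends a continuous noise variable to its inputs. The kernel of $f_K$ is a constant plus the zero-lengthscale limit of an additive squared exponential kernel. Terms with $K\in S$ act as observation noise.

A policy adaptively spends at most $B$ and then chooses between $x$ and an incumbent of known value $0$. Let $R(B)$ be the least expected simple regret, and put $\mathrm{reg}(V)=(1-(1+V)^{-1/2})/\sqrt{2\pi}$.

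**Proposition 1.** *We have $R(B)\ge\mathrm{reg}(\Lambda/B)$, and $R(B)\le\mathrm{reg}(V)$ for every plan with $C\le B$. Consequently, $B\,R(B)\to\Lambda/\sqrt{8\pi}$ as $B\to\infty$.*

The proof is in Appendix A.

## 4. Optimal Reuse Without Shared Inputs

Suppose that no inputs are shared. Let $\mathrm{merge}(S)$ be the first node lying on the path to $K$ from every member of $S$, and put

$$\bar v_k=\sum_{S:\,\mathrm{merge}(S)=k}v_S.$$

Let $g$ be the isotonic regression of the ratios $\bar v_k/c_k$. That is, $g$ minimizes $\sum_kc_k(g_k-\bar v_k/c_k)^2$ subject to $g_j\le g_k$ for $j\in\mathcal J(k)$.

**Theorem 1.** *If no inputs are shared and $\Lambda_0=(\sum_kc_k\sqrt{g_k})^2$, then*

$$\Lambda_0\le\Lambda\le\frac{\Lambda_0}{2\ln^22}<1.041\,\Lambda_0.$$

*If all $\bar v_k$ are positive, an equally weighted plan with at most $8K\max_k(g_K/g_k)$ runs satisfies $CV\le\Lambda_0/(2\ln^22)$.*

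The proof is in Appendix B. The plan evaluates node $k$ roughly in proportion to $\sqrt{g_k}$. By Proposition 1, repeating it is asymptotically within 4.1% of the best adaptive policy. When $g$ is constant, full evaluations already attain $\Lambda$.

### 4.1 Advantages of Recombination

In the manufacturing example, take $c=(64,64,1)$, $v_{\{1\}}=v_{\{2\}}=v_{\{3\}}=1$ and $v_{\{1,2\}}=63$. Most of the variation then lies in how two batches fit together.

Full evaluations give $CV=129\cdot66=8514$. Crossing 64 batches of each part gives $CV=576=\Lambda_0$, which is exactly optimal. If nodes 1 and 2 are grouped into one node, Theorem 1 gives $CV\ge(\sqrt{128\cdot65}+1)^2>8503$. Grouping therefore removes almost the entire gain.

## 5. Hardness of Reuse with Shared Inputs

An instance consists of the graph, rational costs, and a list of the nonzero variances $v_S$, also rational. A *three-layer* network has sources, middle nodes fed by sources, and a final node fed by the middle nodes.

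**Theorem 2.** *Fix any constant $\rho_0\ge1$ and let $\rho(K)=\rho_0\exp((\ln K)^{1/13})$. The following hold even for three-layer networks.*

*(a) No algorithm approximates $\Lambda$ within a factor $\rho(K)$, and no algorithm always finds a plan with $CV\le\rho(K)\Lambda$. The number of runs in the smallest such plan has no computable upper bound in terms of the instance.*

*(b) There is a constant $B$ for which approximating $R(B)$ within a factor $\rho_0$ is NP-hard.*

The proof is in Appendix C, and its idea is as follows. Give a middle node with parent set $S$ a cost proportional to $r_S$, and make $v_S$ proportional to $1/r_S$. An efficient plan should then use each combination of outputs from $S$ about $r_S$ times. When the sets $S$ overlap, these requirements can encode any local rule about finite permutations.

By itself, this encoding gives only a tiny gap in $\Lambda$. The main step is to amplify the gap with a product construction. That step must handle plans that are not products, and negative weights that cancel noise.

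## 6. Conclusion

Reuse of noisy outputs has a nearly exact solution on trees, while its value cannot be approximated on general networks. In Theorem 2(a), exhaustive search over ever larger plans still converges to $\Lambda$. No algorithm can tell when that search has come within a constant factor of its limit.

Our results have limitations. Theorem 1 concerns one design and known variance components. Its optimality among adaptive policies uses a prior under which intermediate outputs do not predict the final output, and smooth priors can permit further gains. The networks in Theorem 2 are large, so small networks with shared inputs may well be tractable. We do not know whether some factor depending only on $K$ is achievable.

## A. Proof of Proposition 1

Choosing $x$ when a plan's weighted average is positive gives regret $\mathrm{reg}(V)$. This proves the upper bound.

For the lower bound, fix a policy. Let $\mu$ and $s^2$ be the posterior mean and variance of $\theta$, and let $\Sigma$ be the matrix (1) for the runs made so far. Adaptivity does not change the likelihood, so

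$$s^{-2}=1+\mathbf 1^\top\Sigma^{-1}\mathbf 1=1+\frac1{\min_wV}\le1+\frac B\Lambda.$$

Hence $1-s^2\le q:=B/(B+\Lambda)$ on every sample path.

Each run changes $\mu$ by a conditionally centered Gaussian whose variance is the decrease in $s^2$. Thus $\exp(i\lambda\mu+\lambda^2(1-s^2)/2)$ is a bounded martingale for each real $\lambda$. At termination, it follows that $\mu+\sqrt{q-1+s^2}\,U\sim\mathcal N(0,q)$ for an independent standard normal $U$. Jensen's inequality gives $\mathbb E\mu^+\le\sqrt{q/2\pi}$. The regret is therefore at least $\mathbb E\theta^+-\mathbb E\mu^+\ge\mathrm{reg}(\Lambda/B)$.

The limit follows by repeating a nearly optimal plan $\lfloor B/C\rfloor$ times. ∎

## B. Proof of Theorem 1

Call a vector $h$ *monotone* if $h_j\le h_k$ for $j\in\mathcal J(k)$. We use two properties of isotonic regression (Barlow et al., 1972). First, $\sum_k(\bar v_k-c_kg_k)h_k\le0$ for every monotone $h$. Second, $\sum(\bar v_k-c_kg_k)=0$ over each level set of $g$.

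**Lower bound.** In any plan, $(n_k)$ is monotone and $\|w_S\|_2^2\ge1/n_S\ge1/n_{\mathrm{merge}(S)}$. Taking $h_k=-1/n_k$ gives

$$V\ge\sum_k\bar v_k/n_k\ge\sum_kc_kg_k/n_k.$$

The Cauchy–Schwarz inequality yields $CV\ge\Lambda_0$.

**Rounding.** Since $\Lambda$ is nondecreasing in $v$ and $\Lambda_0$ is continuous, we may assume that all $\bar v_k>0$. Then $g>0$ and $\sum c_k\sqrt{g_k}=\sum\bar v_k/\sqrt{g_k}=\sqrt{\Lambda_0}$.

Draw $\zeta$ uniformly from $[0,1]$. Define $\tilde n_k$ by rounding $\log_2\sqrt{g_k}$ to the nearest point of $\zeta+\mathbb Z$ and exponentiating. Both $\tilde n_k/\sqrt{g_k}$ and its reciprocal have mean $\int_{-1/2}^{1/2}2^z\,dz=1/(\sqrt2\ln2)$. So for some $\zeta$,

$$\Big(\sum c_k\tilde n_k\Big)\Big(\sum\frac{\bar v_k}{\tilde n_k}\Big)\le\frac14\Big(\sum c_k\tilde n_k+\sum\frac{\bar v_k}{\tilde n_k}\Big)^2\le\frac{\Lambda_0}{2\ln^22}.\tag{2}$$

The ratios $r_k=\tilde n_K/\tilde n_k$ are powers of two that do not decrease upstream. Their maximum $r$ satisfies $r^2\le4\max_k(g_K/g_k)$.

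**The plan.** Choose $d$ with $Kr^2<2^d\le2Kr^2$. We build subspaces $U_k\subset\mathbb F_2^d$ with $|U_k|=r_k$, starting from $U_K=\{0\}$ and moving upstream.

For a node $j$ with child $k$, begin with $U_j=U_k$ and adjoin vectors one at a time. Choose each vector outside $U_j+U_i$ for all previously treated nodes $i$, which excludes at most $Kr^2$ vectors. Such a choice leaves each $U_j\cap U_i$ unchanged. By induction, $\bigcap_{k\in S}U_k=U_{\mathrm{merge}(S)}$ for every $S$.

Take one run for each $z\in\mathbb F_2^d$, let $\omega_k$ index the coset $z+U_k$, and use equal weights. Then $n_k=2^d/r_k$ and $\|w_S\|_2^2=r_{\mathrm{merge}(S)}/2^d$. Hence $CV$ equals the left side of (2). ∎

## C. Proof of Theorem 2

We first introduce an intermediate problem and prove four lemmas about it. A *block system* consists of:

- a finite set $F$ of factors;
- a rational distribution $\pi$ on nonempty subsets of $F$, with $\pi(F)\ge1/4$;
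- a target $r_S\in\{1,2,4\}$ for each $S$ in the support $\mathcal S$ of $\pi$, with $r_F=1$.

A *table* is a finite nonempty set $T\subset\mathbb N^F$ of rows, with blocks defined as for plans. Its *defect* is the probability that the $S$-block of a uniform row does not have exactly $r_S$ rows, where $S\sim\pi$. A *solution* is a table with defect zero. The system has *gap* $\gamma$ if every table has defect at least $\gamma$.

### C.1 Gap Amplification

The first lemma extends a gap to weighted tables, using the level-set argument of Namioka (1964).

**Lemma 1.** *For each $\gamma>0$ there is $\delta>0$ with the following property. Suppose a system has gap $\gamma$ and $\nu$ is a finitely supported distribution on $\mathbb N^F$. Write $\nu_S(\omega)$ for the mass of the $S$-block of $\omega$. Then*

$$\mathbb P_{\omega\sim\nu,\,S\sim\pi}\Big(\Big|\ln\frac{\nu_S(\omega)}{r_S\,\nu(\omega)}\Big|>\delta\Big)\ge\delta.$$

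*Proof.* Suppose this fails for a small $\delta$. Given $S$, call a row *bad* if it satisfies the displayed event. Call a block *clean* if bad rows carry at most a fraction $\sqrt\delta$ of its mass. By Markov's inequality, the clean blocks have expected total mass at least $1-\sqrt\delta$.

In a clean block of mass $m$, each row that is not bad has mass within a factor $e^\delta$ of $m/r_S$. These rows have total mass in $[(1-\sqrt\delta)m,m]$, so there are exactly $r_S$ of them when $\delta$ is small. They form a complete $S$-block of the table $T_\lambda=\{\omega:\nu(\omega)>\lambda\}$ whenever $\sqrt\delta\,m<\lambda<e^{-\delta}m/r_S$.

Count the rows of $T_\lambda$ that lie in blocks of the correct size, average over $S$, and integrate over $\lambda$. This gives

$$(1-\sqrt\delta)(e^{-\delta}-4\sqrt\delta)\le(1-\gamma)\int_0^\infty|T_\lambda|\,d\lambda=1-\gamma,$$

which is false for small $\delta$. ∎

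Given a block system and a positive integer $u$, put $t=u^5$ and $\ell=u^{2/5}$. We construct a network $\mathcal N_u$ whose sources are $F\times\{1,\dots,t\}$. Identify $\mathbf S=(S_1,\dots,S_t)\in\mathcal S^t$ with the set of sources $\{(a,b):a\in S_b\}$, and let $r_{\mathbf S}=\prod_br_{S_b}$.

Draw $S_1,\dots,S_t$ independently from $\pi$, and independently put the $t$ coordinates in a uniformly random order. Let $\mathbf S^j$ have entry $F$ in the first $j$ coordinates of this order, and entry $S_b$ in each other coordinate $b$. Thus $\mathbf S^0\subseteq\dots\subseteq\mathbf S^t$. Let $p$ be the average of the laws of these $t+1$ random sets. The network is specified as follows:

- Each source costs $1/(t|F|)$.
- For each $\mathbf S\in\mathcal S^t$, a middle node has parents $\mathbf S$ and cost $p(\mathbf S)r_{\mathbf S}$. We set $v_{\mathbf S}=p(\mathbf S)/r_{\mathbf S}$.
- The final node has $c_K=v_{\{K\}}=1$. All other variances are zero.

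**Lemma 2.** *(i) If the system has a solution $T$, then $\mathcal N_u$ has a plan with $N=|T|^t$ runs, $C\le3N$ and $V=2/N$. In particular, $\Lambda\le6$.*

*(ii) If the system has gap $\gamma>0$, then $\Lambda\ge e^\ell$ for all $u\ge u_0(\gamma)$.*

*Proof.* For (i), use the runs $T^t$ with equal weights, and evaluate each middle node once for each distinct input. Then $n_{\mathbf S}=N/r_{\mathbf S}$ and $\|w_{\mathbf S}\|_2^2=r_{\mathbf S}/N$. Each layer costs at most $N$, and $V=2/N$.

For (ii), suppose that a plan with $N$ runs has $CV\le e^\ell$. All asymptotic statements below are as $u\to\infty$, and their rates depend only on $\gamma$.

Since $C\ge N$ and $V\ge\|w\|_2^2\ge1/N$, we have $C\le e^\ell N$ and $V\le e^\ell/N$. Write $r^j,n^j,w^j$ for $r_{\mathbf S^j},n_{\mathbf S^j},w_{\mathbf S^j}$, and call an $\mathbf S^j$-block a *level-$j$ block*. The middle node with parents $\mathbf S$ is evaluated at least $n_{\mathbf S}$ times. The law of $\mathbf S^j$ is at most $(t+1)p\le e^\ell p$ for large $u$. Therefore, for every $j$,

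$$\mathbb E[r^jn^j]\le e^{2\ell}N,\qquad\mathbb E\big[\|w^j\|_2^2/r^j\big]\le e^{2\ell}/N.\tag{3}$$

**Step 1: most weight lies in blocks of about the target size.** Call a level-$j$ block $a$ *typical* if

$$e^{-3\ell}\le N|w^j(a)|/r^j\le e^{3\ell}\quad\text{and}\quad|a|\le e^{4\ell}r^j.$$

We bound the total absolute weight of the blocks violating each of the three inequalities. At most $e^{-4\ell}N/r^j$ blocks violate the last, and we apply Cauchy–Schwarz to those. This gives

$$\sum_{a\text{ atypical}}|w^j(a)|\le e^{-3\ell}\frac{r^jn^j}N+e^{-3\ell}\frac{N\|w^j\|_2^2}{r^j}+\Big(e^{-4\ell}\frac{N\|w^j\|_2^2}{r^j}\Big)^{1/2}.$$

By (3), the right side has expectation at most $3e^{-\ell}$.

**Step 2: over some range of levels, weights barely cancel.** We have

$$1\le\|w^0\|_1\le\dots\le\|w^t\|_1\le\sqrt N\,\|w\|_2\le e^\ell.$$

Split $[0,t]$ into $u$ intervals of length $u^4$. One of them, $[j_0,j_1]$, satisfies $\mathbb E\ln(\|w^{j_1}\|_1/\|w^{j_0}\|_1)\le\ell/u$.

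Let $Z=\|w^{j_1}\|_1$, and draw a level-$j_1$ block $\omega$ from the distribution $\mu=|w^{j_1}|/Z$. For $j_0\le j\le j_1$, let $\mu^j$ be the $\mu$-mass of the level-$j$ block containing $\omega$, and set

$$X_j=\ln(N\mu^j/r^j).$$

Each level-$j$ block $a$ has $Z\mu(a)\ge|w^j(a)|$, and these differences sum to $Z-\|w^j\|_1$. So the blocks with $Z\mu(a)>2|w^j(a)|$ have $\mu$-mass at most $2(1-\|w^j\|_1/Z)$, whose expectation is at most $2\ell/u$. By Step 1, the remaining atypical blocks have expected mass at most $6e^{-\ell}$. Since $1\le Z\le e^\ell$, we obtain, uniformly in $j\in[j_0,j_1]$,

$$\mathbb P\big(\text{the level-}j\text{ block of }\omega\text{ is typical and }|X_j|\le4\ell\big)=1-o(1).\tag{4}$$

**Step 3: some $u$ coordinates are nearly independent.** We use the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012).

Let $I=\{b_1,\dots,b_{u^4}\}$ list, in order, the coordinates in positions $j_0+1,\dots,j_1$. For $b\in I$, let $Y_b\in\mathbb N^F$ be the labels of $\omega$ in coordinate $b$. Let $Y_0$ be the level-$j_0$ block of $\omega$, and let $\mathcal E$ be the event that $Y_0$ is typical. Define

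$$h_i=\mathbb E\big[-\mathbf 1_{\mathcal E}\ln\mu(Y_{b_i}\mid Y_0,Y_{b_1},\dots,Y_{b_{i-1}})\big].$$

The pair consisting of $\mathbf S^{j_0}$ and the set $I$ determines $\mu$. Given this pair, the order of $I$ is uniform and independent of $\omega$. So $h_i$ is an average entropy of one coordinate given $i-1$ randomly chosen others, and it is nonnegative and nonincreasing in $i$.

A typical block has at most $e^{4\ell}4^t$ runs, so the chain rule gives $\sum_ih_i\le2t$. Thus $h_i\le4u$ for $i\ge u^4/2$. That range contains at least $u^3/3$ disjoint windows of $u$ consecutive indices. On one of them, $h_i$ varies by at most $12/u^2$.

Let this window occupy positions $j+1,\dots,j+u$ of the order. Let $A$ be its set of coordinates, and let $Y$ be the level-$j$ block of $\omega$. For $b\in A$, put

$$\iota_b=\ln\frac{\mu(Y_b\mid Y,\ (Y_{b'})_{b'\in A\setminus\{b\}})}{\mu(Y_b\mid Y,\ (Y_{b'})_{b'\in A\text{ preceding }b})}.$$

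For each position in the window, $\mathbb E[\mathbf 1_{\mathcal E}\iota_b]$ is a difference of two values of $h_i$ from the window, so it is at most $12/u^2$. Summing over the values of $Y_b$ shows that $\mathbb E[\mathbf 1_{\mathcal E}(e^{-\iota_b}-1)]\le0$.

Since $e^{-z}-1+z\ge(z^-)^2/2$, we get $\mathbb E[\mathbf 1_{\mathcal E}(\iota_b^-)^2]\le24/u^2$. Using $|z|=z+2z^-$ then gives $\mathbb E[\mathbf 1_{\mathcal E}|\iota_b|]=O(1/u)$. By (4) and Markov's inequality,

$$\mathbb P\Big(\Big|\sum_{b\in A}\iota_b\Big|\le\ell\Big)=1-o(1).\tag{5}$$

**Step 4: the defects accumulate like a random walk.** Let $\mathcal G$ be generated by the order, the sets $(S_b)_{b\notin A}$, and $\omega$. The law $\mu$ does not depend on $(S_b)_{b\in A}$. So given $\mathcal G$, these sets remain independent with law $\pi$.

For $b\in A$, let $\nu^b$ be the conditional law of $Y_b$ under $\mu$, given the labels of $\omega$ on $\mathbf S^{j+u}$ outside coordinate $b$. Put

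$$d_b(S)=\ln\frac{\nu^b_S(Y_b)}{r_S\,\nu^b(Y_b)}.$$

The function $d_b$ and the number $X_{j+u}$ are $\mathcal G$-measurable, and $d_b(F)=0$. Moreover,

$$d_b(S_b)=-\ln r_{S_b}-\ln\mu(Y_b\mid Y,(Y_{b'})_{b'\in A\setminus\{b\}}).$$

The chain rule therefore gives

$$X_j=X_{j+u}+\sum_{b\in A}d_b(S_b)+\sum_{b\in A}\iota_b.$$

By (4) and (5),

$$\mathbb P\Big(\Big|X_{j+u}+\sum_{b\in A}d_b(S_b)\Big|\le5\ell\Big)=1-o(1).\tag{6}$$

On the other hand, let $q_b=\pi\{S:|d_b(S)|>\delta\}$. Lemma 1 gives $\mathbb E\sum_{b\in A}q_b\ge\delta u$. So the $\mathcal G$-measurable event $\sum_bq_b\ge\delta u/2$ has probability at least $\delta/2$.

Write $Q(D)=\sup_z\mathbb P(z\le D\le z+\delta\mid\mathcal G)$. An interval of length $\delta$ either misses $0$ or lies in $[-\delta,\delta]$. Since $\pi(F)\ge1/4$, it follows that $Q(d_b(S_b))\le1-q_b/4$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy

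$$Q\Big(\sum_bD_b\Big)\le c\Big(\sum_b\big(1-Q(D_b)\big)\Big)^{-1/2}$$

for an absolute constant $c$. Whenever $\sum_bq_b\ge\delta u/2$, the event in (6) thus has conditional probability at most

$$(10\ell/\delta+1)\,c\,(\delta u/8)^{-1/2}=o(1).$$

This contradicts (6). ∎

### C.2 Two Hard Families of Block Systems

**Lemma 3.** *For some $\gamma>0$, it is NP-hard to distinguish block systems with a four-row solution from those with gap $\gamma$.*

*Proof.* For some $\varepsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon$ of the edges monochromatic (Petrank, 1994).

Let $F$ consist of the vertices and one further factor $Q$. To sample $\pi$, draw a uniformly random oriented edge $(a,b)$. Then choose uniformly among $F,\{Q\},\{Q,a\},\{Q,a,b\}$, whose targets are $1,4,2,1$. There are three ways to split four rows into two pairs, so a proper coloring gives a four-row solution.

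In the other case, consider any table. Conditional on a $Q$-block whose size is not four, the defect is at least $1/4$. In a $Q$-block of size four, color each vertex by the pairing it induces, or arbitrarily if it induces none. For each monochromatic edge $ab$, one of $\{Q,a\},\{Q,b\},\{Q,a,b\}$ has the wrong block size at some row. So the conditional defect is at least $\varepsilon/32$. ∎

For undecidability we use the following result. It combines Main Theorem II of Bowen et al. (2024) with Theorem 1.1 of Bowen et al. (2025), after merging the finitely many challenges of their subgroup test into one.

**Theorem (Bowen, Chapman, Lubotzky and Vidick).** *From a Turing machine, one can compute a finite set $W$ of words in a finitely generated free group, and a family $\mathcal D$ of subsets of $W$, with the following property. Say that a point $p$ of a finite action passes if $\{\mathsf w\in W:\mathsf wp=p\}\in\mathcal D$. If the machine halts, there is a finite action in which every point passes. Otherwise, the fraction of passing points is bounded away from one over all finite actions.*

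**Lemma 4.** *From a Turing machine, one can compute a block system that has a solution if the machine halts, and a positive gap otherwise.*

*Proof.* Replace each generator by a product of two *letters*, to be interpreted as involutions. This preserves both alternatives, because every finite permutation is a product of two involutions. In the halting case, we may take the letters to have no fixed points: use two copies of the action and let every letter also swap the copies.

Enlarge $W$ to contain the empty word and all suffixes of its words, with $\mathcal D$ ignoring the new words. Applying a word of $W$ to $p$, letter by letter, then stays inside $Wp=\{\mathsf wp:\mathsf w\in W\}$.

**Constraints.** A *symbol* is a factor $a$ with target $r_{\{a\}}=2$. In a solution it pairs the rows, so we view it as a fixed-point-free involution. We use five kinds of constraint.

- $a\perp b$ is the target $r_{\{a,b\}}=1$. It says that $a\omega\ne b\omega$ for all $\omega$.
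- $\mathrm{Quad}(a_1,\dots,a_s)$ introduces a new factor $Q$ with $r_{\{Q\}}=4$ and $r_{\{Q,a_i\}}=2$. It says that the rows split into sets of four, each invariant under every $a_i$.
- $[a,b,c]$ means $\mathrm{Quad}(a,b,c)$ with $a,b,c$ pairwise $\perp$. For fixed-point-free involutions it is equivalent to $c=ab$, and it implies $ab=ba$.
- $s\in\{a,b\}$ means $[a,b,c]$, $\mathrm{Quad}(a,b,c,s)$ and $s\perp c$, with a new symbol $c$. It forces $s\omega\in\{a\omega,b\omega\}$.
- $\mathrm{Conj}(m,f,f')$ means the following, with seven new symbols:
$$[m,\phi,a],\ [f,\phi,b],\ [m,\psi,c],\ [f',\psi,d],\ [b,c,h],\ [a,d,h].$$

The last is a magic-square gadget of the kind used by Slofstra (2019). It forces

$$mfm=(a\phi)(\phi b)(c\psi)=ah\psi=d\psi=f'.$$

Conversely, suppose that $f'=mfm$ commutes with $f$. Then $J=ff'$ commutes with $m,f,f'$, and $J^2=1$. On four copies of the rows, indexed by $(\alpha,\beta)\in\mathbb F_2^2$, define

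$$\phi(\omega,\alpha,\beta)=(\omega,\alpha+1,\beta),\qquad\psi(\omega,\alpha,\beta)=(J^\alpha\omega,\alpha,\beta+1).$$

These commute with $m,f,f'$ and satisfy $\phi\psi=J\psi\phi$. Set $a=m\phi$, $b=f\phi$, $c=m\psi$, $d=f'\psi$ and $h=mf\psi\phi$. Then $h=cb=ad$ and $h^2=J^2=1$. All seven new involutions change $(\alpha,\beta)$, so they have no fixed points and the gadget is satisfied.

**The system.** Fix $G=\mathbb F_2^q$ with $|G|\ge|W|$. A *pattern* is a loopless multigraph on a subset of $G$ containing $0$, with edges labeled by letters, such that:

- each vertex meets at most one edge with each label;
- every word of $W$ can be walked from $0$;
- the set of words whose walks return to $0$ belongs to $\mathcal D$.

List each pattern $|W|^2|G|$ times, and index the list by $\kappa=1,\dots,L$.

The symbols include the letters and $e_0,e_1,e_2$, subject to $[e_0,e_1,e_2]$. A *flag* is a symbol $f$ subject to $\mathrm{Quad}(e_0,e_1,e_2,f)$. Its *value* at $\omega$ is the index $i$ with $f\omega=e_i\omega$. We impose three groups of constraints.

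1. Take flags $f_\kappa,a_\kappa,b_\kappa$ and $o_0,\dots,o_L$. Require $o_0\perp e_1$, $o_0\perp e_2$ and $o_L\perp e_0$. For each $\kappa$, require $f_\kappa\perp e_2$, $a_\kappa\perp o_{\kappa-1}$ and $b_\kappa\perp f_\kappa$, and require $a_\kappa,b_\kappa,o_\kappa$ to be pairwise $\perp$.
2. For each $\kappa$ and nonzero $g\in G$, take symbols $m_{\kappa,g},m'_{\kappa,g},f_{\kappa,g}$. Require $[m_{\kappa,g},e_1,m'_{\kappa,g}]$ and $\mathrm{Conj}(m_{\kappa,g},f_\kappa,f_{\kappa,g})$. For distinct nonzero $g,g'$, require $[m_{\kappa,g},m_{\kappa,g'},m_{\kappa,g+g'}]$. We write $m_{\kappa,0}$ for the identity and $f_{\kappa,0}=f_\kappa$.
3. For each edge $\{g,g'\}$ of pattern $\kappa$, with label $\tau$ and a chosen endpoint $g$, take a symbol $s$. Require $s\in\{\tau,e_1\}$, $s\in\{m_{\kappa,g+g'},e_1\}$ and $s\perp f_{\kappa,g}$.

Let $\pi$ give mass $1/2$ to $F$ and spread the rest uniformly over the other sets with targets.

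**Soundness.** Suppose there are tables with defects tending to zero. Interpret each symbol as the involution that swaps the rows in each of its two-row blocks and fixes all other rows. Say that a property holds *almost everywhere* if it fails on a fraction $o(1)$ of the rows.

Each $\perp$ holds almost everywhere. For each Quad, almost every row lies in a four-row block on which all its symbols act as pairings. Involutions preserve the uniform measure, so finitely many such statements also hold at the images of almost every row under any fixed words. Thus the relations forced above hold almost everywhere, and the following argument applies to almost every $\omega$.

If $o_{\kappa-1}$ and $f_\kappa$ have value $0$, then $a_\kappa$ and $b_\kappa$ take the values $1$ and $2$, so $o_\kappa$ has value $0$. Since $o_0$ has value $0$ and $o_L$ does not, some $f_\kappa$ has value $1$ at $\omega$.

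Fix this $\kappa$ and put $\omega_g=m_{\kappa,g}\omega$. By group 2, these rows are distinct, and

$$f_{\kappa,g}\omega_g=m_{\kappa,g}f_\kappa\omega=m_{\kappa,g}e_1\omega=e_1\omega_g.$$

For an edge in group 3, it follows that $s\omega_g\ne e_1\omega_g$. Hence

$$\tau\omega_g=s\omega_g=m_{\kappa,g+g'}\omega_g=\omega_{g'}.$$

So $g\mapsto\omega_g$ embeds the pattern in the action of the letters, and $\omega$ passes. The passing fraction tends to one, so the machine halts.

**Completeness.** Suppose the machine halts, and take an action by fixed-point-free letters in which every point passes. For each $p$, fewer than $|W|^2$ other points $p'$ have $Wp\cap Wp'\ne\emptyset$. We can therefore divide the points into $|W|^2$ classes so that the sets $Wp$ are disjoint within each class.

Let $P$ consist of $|G|$ copies of this action. The walks of $W$ from $p$ trace a labeled graph on $Wp$, which we identify with a pattern by a map sending $p$ to $0$. Assign to $p$ the index $\kappa$ determined by its pattern, class and copy.

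For a fixed $\kappa$, the corresponding sets $Wp$ are disjoint, and there are at most $|P|/|G|$ of them. So we can partition $P$ into sets of size $|G|$ and identify each with $G$, extending the identifications of these sets $Wp$ with the pattern. Let $m_{\kappa,g}$ be translation by $g$ within each part.

Take the rows $P\times\mathbb F_2^2$. The letters and the $m_{\kappa,g}$ act on $P$, while $e_0,e_1,e_2$ add the three nonzero vectors of $\mathbb F_2^2$. Any function $P\to\{0,1,2\}$ defines a flag, and such flags commute. We satisfy the three groups as follows.

1. Let $f_\kappa$ be the indicator of index $\kappa$, and let $o_\kappa$ be the indicator of index at most $\kappa$. Set $(a_\kappa,b_\kappa)=(1,2),(2,0),(0,2)$ when $(o_{\kappa-1},f_\kappa)=(0,0),(0,1),(1,0)$, respectively.
2. Set $m'_{\kappa,g}=m_{\kappa,g}e_1$ and $f_{\kappa,g}=m_{\kappa,g}f_\kappa m_{\kappa,g}$. The latter is again a flag given by a function on $P$, so it commutes with $f_\kappa$.
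3. Let $s$ act as $\tau$ over the $\tau$-invariant set $\{p:\tau p=m_{\kappa,g+g'}p\}$, and as $e_1$ elsewhere. Both membership constraints hold. This set contains every point where $f_{\kappa,g}$ has value $1$, and $\tau$ moves every point of $P$, so $s\perp f_{\kappa,g}$.

Finally, pass to four copies of the rows, which serve all the Conj gadgets at once. Label each row by its blocks. Distinct rows receive distinct labels because $e_0\perp e_1$, so the result is a solution. ∎

### C.3 Completing the Proof

*Proof of Theorem 2.* (a) Suppose an algorithm returns $\hat\Lambda$ with $\Lambda/\rho(K)\le\hat\Lambda\le\rho(K)\Lambda$. By enlarging $\rho_0$, we may take it to be an integer. Given a Turing machine, form the system of Lemma 4. Search over $u=1,2,\dots$ for a network $\mathcal N_u$ with $\hat\Lambda>6\rho(K)$.

If the machine halts, Lemma 2(i) shows that no such $u$ exists. If it does not halt, Lemma 2(ii) gives $\Lambda\ge\exp(u^{2/5})$ for all large $u$. Since $K=t|F|+|\mathcal S|^t+1$, we have $\rho(K)=\exp(O(u^{5/13}))$. Because $5/13<2/5$, the search then succeeds. This would make the set of non-halting machines recursively enumerable, which it is not.

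An algorithm that finds a plan with $CV\le\rho(K)\Lambda$ would approximate $\Lambda$. A computable bound on the number of runs would give such an algorithm by exhaustive search. Indeed, there are finitely many sets of runs of each size up to relabeling, and their best weights are proportional to $\Sigma^{-1}\mathbf 1$.

(b) Apply Lemma 2 to the systems of Lemma 3, with $u$ a large constant. The network $\mathcal N_u$ can then be built in polynomial time. Let $B=3\cdot4^t$.

By Proposition 1, a four-row solution gives $R(B)\le\mathrm{reg}(6/B)$, whereas gap $\gamma$ gives $R(B)\ge\mathrm{reg}(e^\ell/B)$. For $0\le V\le1$ we have $V/4\le\sqrt{2\pi}\,\mathrm{reg}(V)\le V/2$. The two bounds therefore differ by a factor of at least $e^\ell/12$, which exceeds $\rho_0^2$ for large $u$. ∎
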